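\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mcal}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Communication vs Per-Server Computation:\\ a linear programming bound and when it is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ezzeldin, Karmoose and Fragouli bounded the communication load of a MapReduce cluster with a limited total number of computations by a linear program that counts XOR transmissions. A deadline, however, limits every server separately. We prove that the per-server form of their program bounds every one-round shuffling scheme, linear or not, for any file placement and any computation and communication budgets. If each file is missing from at most one server, and servers map all their files for their own functions, the program gives the exact $2K$-dimensional trade-off region of a $K$-server cluster. For equal storage and equal shares of the functions, we derive a water-filling lower bound on the load, which can exceed the optimal load under a total budget by any factor. This bound is attained on symmetric placements that store every file often enough in each class of equal budgets. On the standard placement with redundancy $r$, it is attained within a factor $1+O(r^{-1/2})$ for all normalized budgets in a fixed range $[1,B]$. The main tool is an entropy inequality that orders the intermediate values, and is strictly stronger than the bounds obtained by ordering the servers.
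\end{abstract}

\section{Introduction}
Coded Distributed Computing (CDC)~\cite{li} shortens the shuffling phase of MapReduce by having servers compute intermediate values that other servers need. Ezzeldin, Karmoose and Fragouli~\cite{ekf} pointed out that a server need not compute everything its stored files allow. Motivated by mobile devices that work against a deadline, they fixed the storage and asked how little communication suffices when the total number of computations is limited. For shuffles made of instantly decodable XORs, they gave a lower bound in the form of a Linear Program (LP). Yan, Yang and Wigger then found the optimal trade-off~\cite{d3c,yyw}, and it coincides with this LP.

These results treat computation as a pool that can be divided freely, whereas a deadline gives each device its own budget. Take $3$ servers, $3$ files and $3$ functions, with each server missing a different file. With $4$ computations per server, CDC delivers the three missing values in $1.5$ transmissions. Now divide the same $12$ computations as $2$, $5$ and $5$. The first server has nothing left after mapping its two files for its own function. It can neither form nor decode an XOR, and the shuffle takes $3$ transmissions. Can a more elaborate code, for instance one that reuses side information or decodes many transmissions jointly, let fast servers make up for slow ones?

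Our first result is that no code can beat the LP. We write the constraints of~\cite{ekf} once for each server, and prove that the computation and communication loads of \emph{every} scheme in the model of~\cite{ekf} satisfy them (Theorem~\ref{thm:main}). If each file is missing from at most one server, and servers map all their files for their own functions, these constraints are also sufficient (Theorem~\ref{thm:region}). XORs then achieve the whole trade-off region, for any number of servers and arbitrary budgets.

Our second result is a closed form for clusters with equal storage and equal shares of the functions (Theorem~\ref{thm:wf}). The load is at least a water-filling expression, in which slow servers spend their spare computations on decoding and fast servers do the sending. We attain it exactly under a symmetry and storage condition, and asymptotically in the redundancy on the placement of~\cite{ekf}, for budgets in a bounded range. We do not determine the optimal load when storage is also a bottleneck.

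\noindent{\bf Related Work.}
The closest results are~\cite{ekf,d3c,yyw} and their extension to star networks~\cite{star}, all of which use a total budget. In work on heterogeneous clusters, a server usually maps all its files for all functions. Unequal storage is solved for three servers in~\cite{kiamari}, and is treated up to constant factors, for particular designs, in~\cite{xu,woolsey}. Per-server communication budgets are studied in~\cite{shakya}, and~\cite{wang} gives sufficient conditions for one-shot delivery to be optimal on a preset placement. The idea of moving the sending to dedicated servers appears in~\cite{yu}.

Two converse techniques dominate this literature. One charges each value the inverse of the number of servers that computed it~\cite{li,yyw,umbrella}. The other orders the servers, as in the acyclic bound of index coding~\cite{baryossef,woolsey}. In our model, Lemma~\ref{lem:order} contains both and is strictly stronger (Proposition~\ref{prop:strict}). Its proof borrows the greedy increments of a submodular function from Edmonds~\cite{edmonds} and integration over level sets from Lov\'asz~\cite{lovasz}. Weighted chain rules of a similar kind are used in~\cite{madiman}.

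\section{System Model}
\noindent{\bf Notation.} We write $[a:b]=\{a,\dots,b\}$ and $x^+=\max\{x,0\}$. For numbers $\lambda_k$ and a set $\mcal{A}$, we put $\lambda(\mcal{A})=\sum_{k\in\mcal{A}}\lambda_k$.

\medskip
\noindent{\bf MapReduce framework.}
We use the model of~\cite{ekf}. There are $K$ servers, $N$ files and $Q$ output functions. Function $q$ is obtained from the intermediate values $v_{q,1},\dots,v_{q,N}$, where $v_{q,n}$ is computed from file $n$. As in~\cite{li,yyw}, these values are independent uniform strings of $T$ bits.

\noindent 1) {\em Placement Phase:} Server $k$ stores the files $\mcal{M}_k$ and is responsible for the functions $\mcal{W}_k$. The sets $\mcal{W}_k$ partition $[1:Q]$. No file is stored more than $r_{\max}$ times.

\noindent 2) {\em Map Phase:} Server $k$ computes a set $\mcal{C}_k$ of values from its files, chosen in advance. Following~\cite{ekf}, it may compute a fraction of the bits of a value at that fraction of the cost. Our lower bounds therefore also hold for whole computations.

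\noindent 3) {\em Shuffle Phase:} In a single round, each server $k$ broadcasts a message $X_k$, which is an arbitrary function of $\mcal{C}_k$.

\noindent 4) {\em Reduce Phase:} From $\mcal{C}_k$ and $X=(X_1,\dots,X_K)$, server $k$ recovers every $v_{q,n}$ with $q\in\mcal{W}_k$.

The \emph{CDC placement} with redundancy $r$, used in~\cite{li,ekf}, gives an equal batch of files to each set of $r$ servers and $Q/K$ functions to each server.

\medskip
\noindent{\bf Performance metrics.}
We record three quantities for each server $k$, in units of $T$ bits.

\noindent$\bullet$ {\em Demand.} $d_k$ is the amount of values that server $k$ needs and does not compute.

\noindent$\bullet$ {\em Extra computation.} $e_k$ is the amount that it computes for functions outside $\mcal{W}_k$. Thus $|\mcal{C}_k|=N|\mcal{W}_k|-d_k+e_k$.

\noindent$\bullet$ {\em Communication.} $R_k$ is the length of $X_k$. The communication load is $L=\sum_kR_k/(NQ)$.

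A scheme is \emph{local-first} if $d_k=(N-|\mcal{M}_k|)|\mcal{W}_k|$ for all $k$, that is, if every server maps all its files for its own functions. The schemes in~\cite{li,ekf,d3c} are local-first. Budgets are \emph{achievable} if schemes meet them up to an error that vanishes as $T\to\infty$, so we may ignore rounding to whole bits.

\section{On the relation between general schemes and XOR schemes}
\noindent{\bf An overview of XOR schemes.}
In an XOR transmission, a sender $t$ serves a nonempty set $\mcal{S}\not\ni t$ by adding equally long pieces, one needed by each member of $\mcal{S}$. Per unit of length, the sender computes $|\mcal{S}|$ pieces and each receiver computes $|\mcal{S}|-1$. Each piece is computed at $|\mcal{S}|$ servers, so $|\mcal{S}|\le r_{\max}$. Throughout, $(t,\mcal{S})$ ranges over the pairs with $t\notin\mcal{S}$ and $1\le|\mcal{S}|\le r_{\max}$.

Let $z_{t,\mcal{S}}\ge0$ be the total length sent from $t$ to $\mcal{S}$. Then, for every server $k$,
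\begin{equation}\label{eq:lp}
\begin{aligned}
\sum_{(t,\mcal{S}):\,k\in\mcal{S}}z_{t,\mcal{S}}&\ge d_k,\\
\sum_{(t,\mcal{S}):\,k\in\mcal{S}}(|\mcal{S}|-1)z_{t,\mcal{S}}+\sum_{\mcal{S}}|\mcal{S}|\,z_{k,\mcal{S}}&\le e_k,\\
\sum_{\mcal{S}}z_{k,\mcal{S}}&\le R_k.
\end{aligned}
\end{equation}
Summed over $k$, these constraints say that a transmission with $\ell$ receivers delivers $\ell$ pieces for $\ell^2$ computations. This is the LP of~\cite[Sec.~IV]{ekf}.

\medskip
\noindent{\bf Lower Bound for all schemes.}
Although~\eqref{eq:lp} was derived by counting XORs, it binds every code.

\begin{thm}\label{thm:main}
For every placement and every scheme, the system~\eqref{eq:lp} has a solution $z\ge0$. Equivalently, if nonnegative numbers $y_k,\lambda_k,a_k$ satisfy
\begin{equation}\label{eq:dual}
y(\mcal{S})\le a_t+(|\mcal{S}|-1)\lambda(\mcal{S})+|\mcal{S}|\lambda_t\quad\text{for all }(t,\mcal{S}),
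\end{equation}
then every scheme satisfies
\begin{equation}\label{eq:ineq}
\sum_ka_kR_k\ \ge\ \sum_k(y_kd_k-\lambda_ke_k).
\end{equation}
\end{thm}

To prepare the proof, fix a scheme. Set to zero every bit that is computed by the server that needs it. The remaining bits $Y_1,\dots,Y_p$ are independent and uniform, and we call them the \emph{shuffled bits}. Bit $i$ has a \emph{receiver} $k_i$, which needs it, and a set $\mcal{G}_i\not\ni k_i$ of \emph{holders}, which compute it. Put
\[
\mcal{U}_i=\mcal{G}_i\cup\{k_i\},\ \ \mcal{D}_k=\{i:k_i=k\},\ \ \mcal{H}_k=\{i:k\in\mcal{G}_i\}.
\]
Then $|\mcal{D}_k|=Td_k$ and $|\mcal{H}_k|\le Te_k$. Moreover, $X_k$ is a function of $Y_{\mcal{H}_k}$, and $Y_{\mcal{D}_k}$ is a function of $(X,Y_{\mcal{H}_k})$.

The next lemma lets each server weigh the bits in its own way, provided that all the weights decrease along one common order.

\begin{lem}\label{lem:order}
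Number the shuffled bits in any order. For each server $k$, let $a_k\ge0$ and $f_k(1)\ge\dots\ge f_k(p)\ge0$. Suppose that
\begin{equation}\label{eq:cond}
\sum_{k\in\mcal{U}_i\setminus\{t\}}f_k(i)\le a_t\quad\text{for all $i$ and all }t\in\mcal{G}_i.
\end{equation}
Then $\sum_if_{k_i}(i)\le T\sum_ta_tR_t$.
\end{lem}

\begin{proof}
For $i\in[1:p]$ and $\mcal{E}\subseteq[1:p]$, define
\[
\rho_i=I(X;Y_i\,|\,Y_{i+1},\dots,Y_p),\qquad h_t(\mcal{E})=H(X_t\,|\,Y_{\mcal{E}^c}).
\]
The function $h_t$ is nondecreasing, vanishes on the empty set, is at most $TR_t$, and depends only on $\mcal{E}\cap\mcal{H}_t$. Since the bits are independent, $I(X;Y_i|Y_{\mcal{A}})=1-H(Y_i|X,Y_{\mcal{A}})$ is nondecreasing in the set $\mcal{A}\not\ni i$. We use this fact twice.

First, let $\mcal{F}$ be any set of bits, and expand $I(X;Y_{\mcal{F}}|Y_{\mcal{F}^c})$ by the chain rule in decreasing order of the index. The term for bit $i$ is conditioned on all later bits, and possibly on others, so it is at least $\rho_i$. Hence
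\begin{equation}\label{eq:upper}
\rho(\mcal{F})\le H(X|Y_{\mcal{F}^c})\le\sum_th_t(\mcal{F}).
\end{equation}

Second, let $\mcal{E}=[1:j]$ be an initial segment and $\mcal{A}=\mcal{E}\cap(\mcal{H}_k\cup\mcal{D}_k)$. In the same expansion of $I(X;Y_{\mcal{A}}|Y_{\mcal{E}^c})$, the term for bit $i$ is conditioned on later bits only, so it is at most $\rho_i$. Hence
\begin{align}
\rho(\mcal{A})&\ge I(X;Y_{\mcal{E}\cap\mcal{H}_k}|Y_{\mcal{E}^c})+I(X;Y_{\mcal{E}\cap\mcal{D}_k}|Y_{\mcal{E}^c\cup\mcal{H}_k})\nonumber\\
&\ge h_k(\mcal{E})+|\mcal{E}\cap\mcal{D}_k|,\label{eq:lower}
\end{align}
because $Y_{\mcal{H}_k}$ determines $X_k$, and $(X,Y_{\mcal{H}_k})$ determines $Y_{\mcal{D}_k}$.

Now put $\sigma_i=\sum_{k\in\mcal{U}_i}f_k(i)$. We bound $\sum_i\rho_i\sigma_i$ from both sides. The level sets $\mcal{E}_k(s)=\{i:f_k(i)>s\}$ are initial segments, and they are empty for large $s$. So
\[
J=\sum_k\int_0^\infty h_k(\mcal{E}_k(s))\,ds
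\]
is finite. Since $k\in\mcal{U}_i$ exactly when $i\in\mcal{H}_k\cup\mcal{D}_k$, inequality~\eqref{eq:lower} gives
\begin{align}
\sum_i\rho_i\sigma_i&=\sum_k\int_0^\infty\rho\big(\mcal{E}_k(s)\cap(\mcal{H}_k\cup\mcal{D}_k)\big)\,ds\nonumber\\
&\ge J+\sum_if_{k_i}(i).\label{eq:one}
\end{align}

For the other side, let $\mcal{F}(s)=\{i:\sigma_i>s\}$. By~\eqref{eq:cond}, $\sigma_i\le a_t+f_t(i)$ for all $i\in\mcal{H}_t$. For $s\ge a_t$ we thus have $\mcal{F}(s)\cap\mcal{H}_t\subseteq\mcal{E}_t(s-a_t)$, and so $h_t(\mcal{F}(s))\le h_t(\mcal{E}_t(s-a_t))$. For $s<a_t$ we use $h_t\le TR_t$. By~\eqref{eq:upper},
\begin{align}
\sum_i\rho_i\sigma_i&=\int_0^\infty\rho(\mcal{F}(s))\,ds\le\sum_t\int_0^\infty h_t(\mcal{F}(s))\,ds\nonumber\\
&\le T\sum_ta_tR_t+J.\label{eq:two}
\end{align}
Comparing~\eqref{eq:one} with~\eqref{eq:two} and cancelling $J$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
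The two forms of the theorem are equivalent by Farkas' lemma, so we prove~\eqref{eq:ineq}. Number the bits so that $\lambda(\mcal{U}_1)\le\dots\le\lambda(\mcal{U}_p)$, and set
\[
f_k(i)=\big(y_k+\lambda_k-\lambda(\mcal{U}_i)\big)^+.
\]
Every $f_k$ is nonincreasing. To verify~\eqref{eq:cond}, fix $i$ and $t\in\mcal{G}_i$, and let $\mcal{S}$ consist of the servers $k\in\mcal{U}_i\setminus\{t\}$ with $f_k(i)>0$. We may assume $\mcal{S}\ne\emptyset$, and we have $|\mcal{S}|\le|\mcal{G}_i|\le r_{\max}$. Then
\begin{align*}
\sum_{k\in\mcal{S}}f_k(i)&=y(\mcal{S})+\lambda(\mcal{S})-|\mcal{S}|\,\lambda(\mcal{U}_i)\\
&\stackrel{(i)}{\le}y(\mcal{S})-(|\mcal{S}|-1)\lambda(\mcal{S})-|\mcal{S}|\lambda_t\stackrel{(ii)}{\le}a_t,
\end{align*}
where (i) uses $\mcal{S}\cup\{t\}\subseteq\mcal{U}_i$ and (ii) is~\eqref{eq:dual}. Lemma~\ref{lem:order} now yields
\begin{align*}
T\sum_ta_tR_t&\ge\sum_i\big(y_{k_i}-\lambda(\mcal{G}_i)\big)=\sum_k\big(y_k|\mcal{D}_k|-\lambda_k|\mcal{H}_k|\big)\\
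&\ge T\sum_k(y_kd_k-\lambda_ke_k).\qedhere
\end{align*}
\end{proof}

In the example of the Introduction, take $y=a=(1,1,1)$ and $\lambda=(1,0,0)$. The first budget forces $d_1-e_1\ge1$, and $d_2,d_3\ge1$. So every scheme needs $3$ transmissions.

\begin{rem}
Theorem~\ref{thm:main} extends to values that take unequal work. Suppose that each server needs several types of values, and that one unit of type $j$ takes work $\kappa_j\ge0$ on any server. In~\eqref{eq:lp}, write one demand constraint per type, let each transmission specify a type $j_k$ for each receiver $k$, and count $e_k$ in units of work. Condition~\eqref{eq:dual} becomes
\[
\sum_{k\in\mcal{S}}\big(y_{j_k}+\kappa_{j_k}\lambda_k-\kappa_{j_k}\lambda(\mcal{S}\cup\{t\})\big)\le a_t.
\]
The same proof applies with $f_k(i)=\max_j(y_j+\kappa_j\lambda_k-\kappa_j\lambda(\mcal{U}_i))^+$, where $j$ runs over the types that $k$ needs.

The theorem fails if the work may depend on both the value and the server, as the three-cycle of index coding~\cite{baryossef} shows. Suppose that server $k\in\mbb{Z}_3$ needs $Y_k$ and can afford only $Y_{k+1}$. A fourth server can then send $Y_0\oplus Y_1$ and $Y_1\oplus Y_2$, while instantly decodable XORs take three transmissions.
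\end{rem}

\noindent{\bf Comparison with earlier converses.}
With all $a_t=1$, Lemma~\ref{lem:order} gives the two known bounds on the number of transmitted bits.

\noindent$\bullet$ Sorting the bits by increasing $|\mcal{G}_i|$ and taking $f_k(i)=1/|\mcal{G}_i|$ gives the bound $\sum_i1/|\mcal{G}_i|$ of~\cite{li,yyw}.

\noindent$\bullet$ Fix an order of the servers, sort the bits by decreasing $\min\mcal{U}_i$, and let $f_k(i)$ indicate that $k\le\min\mcal{U}_i$. This gives the \emph{ordering bound}, which counts the bits whose receiver precedes all their holders.

\begin{prop}\label{prop:strict}
For some cluster and some sets $\mcal{C}_k$, the bound~\eqref{eq:ineq} with all $a_k=1$ is strictly stronger than the bound $\sum_i1/|\mcal{G}_i|$ and than every ordering bound.
\end{prop}

\begin{proof}
Take $\nu$ slow servers with $(y_k,\lambda_k)=(\frac23,\frac16)$ and $\nu$ fast servers with $(y_k,\lambda_k)=(\frac12,\frac1{12})$. Add a helper with $y_k=\lambda_k=0$, which has no functions and holds every shuffled bit. Each server has $y_k\le\frac1\ell+(\ell-1)\lambda_k$ for all integers $\ell\ge1$, so~\eqref{eq:dual} holds. Let every server store every file, so that receivers and holders can be chosen freely, and let only shuffled bits have holders other than their receiver. The bound $\sum_i1/|\mcal{G}_i|$ is the average of the ordering bounds that put the helper last, so it suffices to beat the ordering bounds.

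If no choice does so, the minimax theorem gives a random order of the servers with
\[
\Pr(k\text{ precedes all of }\mcal{G})\ge y_k-\lambda(\mcal{G})
\]
for all $k$ and $\mcal{G}\not\ni k$. Let $\mcal{G}$ consist of two servers other than the helper, of which $0$, $1$ or $2$ are fast. The right side is then $\frac13,\frac5{12},\frac12$ for slow $k$, and $\frac16,\frac14,\frac13$ for fast $k$. In every triple of slow or fast servers the three right sides sum to $1$, so these inequalities are equalities.

Fix a slow server. Let $\xi$ be the fraction of the other slow servers that follow it, and $\xi'$ the fraction of the fast servers that follow it. The equalities give
\[
\mbb{E}(\xi'-\xi)^2=\tfrac12-2\cdot\tfrac5{12}+\tfrac13+O(1/\nu)=O(1/\nu).
\]
But the case $|\mcal{G}|=1$ gives $\mbb{E}\xi=\frac12$ and $\mbb{E}\xi'\ge\frac7{12}$, which is a contradiction for large $\nu$.
\end{proof}

\section{An Achievable Per-Server Trade-off}
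A solution of~\eqref{eq:lp} becomes a scheme once its pieces are drawn from files that the right servers store. We give a condition under which this is possible, and then evaluate the resulting load.

\medskip
\noindent{\bf The exact region.}
We say that a partition of the servers into classes $\mcal{K}_1,\dots,\mcal{K}_c$ is \emph{symmetric} if:
\begin{itemize}
\item servers in one class have equal budgets and equal $|\mcal{W}_k|$;
\item the number of files stored at exactly the servers of a set $\mcal{T}$ depends only on its \emph{profile} $(|\mcal{T}\cap\mcal{K}_1|,\dots,|\mcal{T}\cap\mcal{K}_c|)$.
\end{itemize}
The partition into single servers is always symmetric.

\begin{thm}\label{thm:region}
Let $d_k=(N-|\mcal{M}_k|)|\mcal{W}_k|$, and let budgets $e_k,R_k$ be given.

\noindent(a) Suppose that, for a symmetric partition, every file missing from a server $k$ is stored on at least $\min\{\ell,|\mcal{K}_j\setminus\{k\}|\}$ servers of each class $\mcal{K}_j$. If~\eqref{eq:lp} has a solution that uses only sets with $|\mcal{S}|\le\ell$, then a local-first XOR scheme achieves the budgets.

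\noindent(b) Suppose that each file is missing from at most one server. Then a local-first scheme achieves the budgets if and only if~\eqref{eq:lp} has a solution.
\end{thm}

\begin{proof}
(a) Removing a receiver from a transmission increases no cost, so we may assume that the demand constraints are equalities. By averaging, we may also assume that $z$ is invariant under permutations within classes. For a set $\mcal{G}\not\ni k$, the solution calls for an amount
\[
x_k(\mcal{G})=\sum_{t\in\mcal{G}}z_{t,(\mcal{G}\cup\{k\})\setminus\{t\}}
\]
of values that are needed by $k$ and computed by the servers in $\mcal{G}$. These amounts sum to $d_k$, vanish for $|\mcal{G}|>\ell$, and depend on $\mcal{G}$ only through its profile.

Split each value that $k$ misses among the profiles, in the proportions that $x_k$ gives them. Then split each share evenly among the sets $\mcal{G}$ of that profile whose members all store the file. By hypothesis there is such a set. The permutations within classes that fix $k$ preserve this rule, and they act transitively on the sets $\mcal{G}\not\ni k$ of one profile. All these sets therefore receive the same total, which must be $x_k(\mcal{G})$. This supplies the pieces for all transmissions, and their costs are the left sides of~\eqref{eq:lp}.

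(b) Apply (a) to the partition into single servers, with $\ell=K-1$. The converse is Theorem~\ref{thm:main}, since the budgets for which~\eqref{eq:lp} is solvable form a closed set.
\end{proof}

\begin{rem}
The system~\eqref{eq:lp} has a description with $O(K^3)$ variables. It involves only the length $z_{t,\ell}$ that $t$ sends to sets of size $\ell$, and the part $z_{t,\ell,k}$ of it that serves $k$. Such numbers come from some $z\ge0$ exactly when $0\le z_{t,\ell,k}\le z_{t,\ell}$ and $\sum_{k\ne t}z_{t,\ell,k}=\ell z_{t,\ell}$. Indeed, the polytope $\{x\in[0,1]^{K-1}:\sum_kx_k=\ell\}$ has integer vertices.
\end{rem}

\noindent{\bf Water-filling.}
From now on, as in~\cite{ekf}, every server has $Q/K$ functions and stores $rN/K$ files, where $r\in[1:K-1]$. We limit the computations of each server and minimize the load $L$. Each server misses $d=(K-r)NQ/K^2$ values. We write its budget as
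\[
|\mcal{C}_k|\le\frac{rNQ}{K^2}+\beta_kd,
\]
and assume that the \emph{normalized budgets} $\beta_k$ are nonnegative. Every value must be computed somewhere, so we also assume $\sum_k\beta_k\ge K$. There is then a unique level $\theta\ge0$ with
\[
\sum_k(\beta_k-\theta)^+=K.
\]
Put $\tau_k=(\beta_k-\theta)^+$ and $\gamma_k=1+\min\{\beta_k,\theta\}$, so that $\beta_k=(\gamma_k-1)+\tau_k$. The first part will pay for decoding XORs of $\gamma_k$ pieces on average, and the second for sending. Let $\psi$ be the piecewise linear function with $\psi(\ell)=1/\ell$ at the positive integers, and define
\begin{equation}\label{eq:wf}
L_{\rm wf}=\frac{K-r}{K}\cdot\frac1K\sum_{k=1}^K\psi(\gamma_k).
\end{equation}

\begin{thm}\label{thm:wf}
In this setting, let $L^\star$ be the optimal load of a given placement over all schemes, local-first or not.

\noindent(a) For every placement, $L^\star\ge L_{\rm wf}$.

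\noindent(b) If every file is stored on at least $\lceil1+\theta\rceil$ servers of each class of a symmetric partition, then $L^\star=L_{\rm wf}$.

\noindent(c) On the CDC placement, let $1\le\beta_k\le B$ for all $k$, where $B$ is an integer with $(B+1)^2\le r+1$. Then
\[
L^\star\le\Big(1+\sqrt{B^3/(r+1)}\Big)L_{\rm wf}.
\]
\end{thm}

The CDC placement satisfies the condition in (b) when each budget that occurs is shared by at least $K-r+\lceil1+\theta\rceil$ servers. If the placement may be chosen, it suffices that every $r|\mcal{K}_j|/K$ be an integer of at least $\lceil1+\theta\rceil$: give an equal batch to each set with this profile. In (c), the condition $\beta_k\ge1$ says that each server can afford $NQ/K$ computations, its share in an uncoded scheme.

\begin{proof}
(a) Let $m_k=\lfloor\gamma_k\rfloor$ and $m_0=\lfloor1+\theta\rfloor$. Put $\lambda_k=\frac1{m_k(m_k+1)}$ for $k\in[0:K]$. Then $\lambda_k\ge\lambda_0$, with equality whenever $\tau_k>0$. For each server take $a_k=1$ and $y_k=\frac2{m_k+1}+\lambda_0$. For positive integers $\ell$ and $m$,
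\[
\frac1\ell+\frac{\ell-1}{m(m+1)}-\frac2{m+1}=\frac{(\ell-m)(\ell-m-1)}{\ell m(m+1)}\ge0.
\]
Hence $y_k\le\frac1\ell+(\ell-1)\lambda_k+\lambda_t$ for all $k$ and $t$. Summing over $k\in\mcal{S}$ with $\ell=|\mcal{S}|$ gives~\eqref{eq:dual}.

Any scheme has $d_k=d+\delta_k$ with $\delta_k\ge0$, and the budget gives $e_k\le\beta_kd+\delta_k$. By Theorem~\ref{thm:main},
\begin{align*}
\sum_kR_k&\stackrel{(i)}{\ge}d\sum_k(y_k-\lambda_k\beta_k)\\
&\stackrel{(ii)}{=}d\sum_k\Big(\frac2{m_k+1}-\lambda_k(\gamma_k-1)\Big)\stackrel{(iii)}{=}d\sum_k\psi(\gamma_k),
\end{align*}
where: (i) uses $y_k\ge\lambda_k$; (ii) uses $\sum_k\lambda_k\tau_k=K\lambda_0$; (iii) is the formula for $\psi$ on $[m_k,m_k+1]$. Dividing by $NQ$ gives~\eqref{eq:wf}.

(b) Let $\ell=\lceil1+\theta\rceil$. Every server misses some file, so each class has more than $\ell$ servers. Consider a class whose members have $\gamma_k=\gamma$, and write $\gamma=\pi\lfloor\gamma\rfloor+(1-\pi)\lceil\gamma\rceil$ with $\pi\in[0,1]$. Deliver $\pi d$ to each member through the subsets of the class of size $\lfloor\gamma\rfloor$, using all of them equally. Deliver $(1-\pi)d$ in the same way through the subsets of size $\lceil\gamma\rceil$. Each member spends $(\gamma-1)d$ on decoding, and the length sent is $d\psi(\gamma)$ per member.

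It remains to choose the senders. For each receiving set $\mcal{S}$, give a fraction $\tau(\mcal{K}_j)/K$ of its length to class $\mcal{K}_j$, divided evenly over the nonempty set $\mcal{K}_j\setminus\mcal{S}$. Sending costs $Kd$ in total, so by symmetry it costs server $k$ exactly $\tau_kd$. We have solved~\eqref{eq:lp} with $e_k=\beta_kd$, with $|\mcal{S}|\le\ell$, and with load $L_{\rm wf}$. Theorem~\ref{thm:region}(a) turns this solution into a scheme.

(c) As in the Split-CDC scheme of~\cite{ekf}, we treat each set $\mcal{A}$ of $r+1$ servers separately and split it into groups. Here the size of a group depends on the budgets of its members, and its senders come from outside it.

Each $k\in\mcal{A}$ needs $\eta=d/\binom{K-1}{r}$ values from the files stored at $\mcal{A}\setminus\{k\}$. For these values, every XOR transmission within $\mcal{A}$ is possible. We allow server $k$ to spend $\beta_k\eta$ extra computations in $\mcal{A}$, which sums to $\beta_kd$ over all $\mcal{A}\ni k$.

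\emph{Step 1: sending budgets.} Let $\Delta=(r+1-\tau(\mcal{A}))^+$. Since $\beta(\mcal{A})\ge r+1$, there are $\tau'_k\in[\tau_k,\beta_k]$ with $\tau'(\mcal{A})=\tau(\mcal{A})+\Delta\ge r+1$. Put $\gamma'_k=1+\beta_k-\tau'_k\in[1,B+1]$. The slopes of $\psi$ lie in $[-\frac12,0]$, so
\[
\sum_{k\in\mcal{A}}\psi(\gamma'_k)\le\sum_{k\in\mcal{A}}\psi(\gamma_k)+\frac\Delta2.
\]

\emph{Step 2: groups.} Time-share uniformly over $u\in[0,1)$, and let $\ell_k=\lfloor\gamma'_k+u\rfloor\in[1:B+1]$. The average of $\ell_k$ is $\gamma'_k$, and the average of $1/\ell_k$ is $\psi(\gamma'_k)$. For each $u$ and each $\ell$, split the servers with $\ell_k=\ell$ into groups of size $\ell$ and at most one smaller group. This makes at most $\sum_{k\in\mcal{A}}1/\ell_k+B$ groups. Each group is served by one XOR, whose decoding costs server $k$ at most $\ell_k-1$ per unit of length.

\emph{Step 3: senders.} Per unit of length, group $\mcal{S}$ requires $|\mcal{S}|$ computations from senders in $\mcal{A}\setminus\mcal{S}$, who may divide the transmission among themselves. Server $t$ offers $\tau'_t$. The servers outside a single group offer at least
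\[
r+1-B(B+1)\ge B+1\ge|\mcal{S}|.
\]
For two or more groups, every server lies outside one of them, and the total offer is at least $r+1$. By the supply--demand form of Hall's theorem, all groups can be served.

Averaging over $u$, server $k$ spends at most $(\gamma'_k-1+\tau'_k)\eta=\beta_k\eta$, and the length sent in $\mcal{A}$ is at most
\[
\eta\Big(\sum_{k\in\mcal{A}}\psi(\gamma_k)+\frac\Delta2+B\Big).
\]
Now let $\mcal{A}$ be uniformly random. The numbers $\tau_k\in[0,B]$ have mean $1$, hence variance at most $B$. So $\tau(\mcal{A})$ has mean $r+1$ and variance at most $B(r+1)$, and
\[
\mbb{E}\Delta=\tfrac12\,\mbb{E}|\tau(\mcal{A})-(r+1)|\le\tfrac12\sqrt{B(r+1)}.
\]
Summing over $\mcal{A}$ and using $\binom{K}{r+1}\eta=\frac{Kd}{r+1}$, we obtain
\[
L^\star\le L_{\rm wf}+\frac{K-r}{K}\Big(\frac14\sqrt{\frac{B}{r+1}}+\frac{B}{r+1}\Big).
\]
The bracket is at most $\sqrt{B/(r+1)}$, because $r+1\ge4B$. Finally, the $\gamma_k$ have the same mean as the $\beta_k$, so convexity of $\psi$ gives $L_{\rm wf}\ge\frac{K-r}{KB}$. This proves (c).
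\end{proof}

\noindent{\bf Comparison with a total budget.}
Let $\bar\beta\le r$ be the mean of the $\beta_k$. If the budgets are pooled, the optimal load is $\frac{K-r}{K}\psi(\bar\beta)$~\cite[Theorem~1]{yyw}, which is also the value of the LP in~\cite{ekf}. By convexity, $L_{\rm wf}$ is at least this value, with equality exactly when all $\gamma_k$ lie in one interval $[m,m+1]$ with $m$ an integer.

The gap can be arbitrarily large. Let half of the servers have $\beta_k=1$ and the other half $\beta_k=B$, for an odd $B\ge3$. Then $\theta=B-2$. On the CDC placement with $K/2+B-1\le r<K$, Theorem~\ref{thm:wf}(b) gives
\[
L^\star=\frac{K-r}{K}\Big(\frac14+\frac1{2(B-1)}\Big).
\]
The pooled load is $\frac{K-r}{K}\cdot\frac2{B+1}$, which is smaller by a factor of more than $(B+1)/8$.

When $r$ is small compared with the budgets, the files needed for the best XORs may not exist. Theorem~\ref{thm:main} still holds there, but the optimal load under unequal budgets is not determined by our results.

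\end{document}
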